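\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}

\begin{document}
\title{The Exact Range of Validity of Adjusted Empirical Likelihood for Long-memory Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Piyadi Gamage, Ning and Gupta (2016) obtained a chi-square limit for the adjusted empirical likelihood ratio of an ARFIMA model with memory parameter $0<d<1/2$. We determine exactly when this limit holds. Among all real $d$ and all i.i.d.\ innovations with finite variance, it holds if and only if $|d|<3/4$ and the kurtosis equals $3$. In every other case we identify the limit law or prove that none exists. When the scale is profiled out and $|d|<3/4$, two moments suffice, where earlier theory required eight. More precisely, within the domain of attraction of the normal law, the profile ratio has a chi-square limit if and only if the truncated second moment satisfies $L(x^2)/L(x)\to1$. Finally, a correction of the statistic restores the chi-square limit for every real $d$ and every finite kurtosis above $1$, without tapering.\\

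\noindent\textbf{Keywords}: Adjusted empirical likelihood; ARFIMA models; Infinite variance; Nonstationarity; Whittle's likelihood; Wilks' theorem.
\end{abstract}

\section{Introduction}
Empirical likelihood (EL) gives confidence regions with a chi-square calibration and no parametric model for the errors; see Owen (2001). Monti (1997) applied it to the terms of Whittle's score for short-memory series, and Yau (2012) treated autoregressive fractionally integrated moving average (ARFIMA) models. The constraints that define EL can be infeasible. The adjusted empirical likelihood (AEL) of Chen, Variyath and Abraham (2008) avoids this by means of one artificial observation. Piyadi Gamage, Ning and Gupta (2016) gave the chi-square limit of the AEL ratio for ARFIMA models with $0<d<1/2$, under the conditions of Fox and Taqqu (1986), whose setting is Gaussian.

The closest general result is that of Nordman and Lahiri (2006). They treat stationary linear processes with eight moments, which in the ARFIMA case covers $0\le d<1/2$. They also point out that joint inference including the innovation variance requires a zero fourth cumulant. Chan, Chen and Yau (2014) studied Bartlett correction for Gaussian long-memory series, and Akashi, Liu and Taniguchi (2015) studied a differently normalized EL for symmetric stable processes.

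Several ideas used below come from work on point estimation. The value $d=3/4$ bounds the range of asymptotic normality for untapered Whittle estimators in Velasco and Robinson (2000), and the local Whittle estimator has a non-normal limit there (Phillips and Shimotsu, 2004). Abadir, Distaso and Giraitis (2007) and Shao (2010) extend the range of $d$ by correcting the Fourier transform with end-point terms, for $d>-3/2$ away from the half-integers. Giraitis and Koul (2013) approximate weighted periodogram sums by those of the innovations. Davis and Resnick (1985) studied sample autocorrelations when the truncated second moment is slowly varying. Kreiss and Paparoditis (2012) use an estimated fourth cumulant to repair a frequency domain bootstrap.

In this paper we replace the known sufficient conditions for the chi-square limit by necessary and sufficient ones, and we show how to recover the limit outside them. Section 2 defines the model and the estimating functions. Section 3 states three limit theorems, which cover unadjusted EL as a special case. Section 4 derives limiting coverage probabilities, and Section 5 is a discussion. The proofs are in the Appendix.

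\section{Empirical Likelihood for ARFIMA Models}
Let $\eps_t$, $t\in\mathbb Z$, be i.i.d.\ and nondegenerate with mean zero. We assume throughout that
\[
L(x)=E[\eps_1^2\,1(|\eps_1|\le x)]
\]
is slowly varying at infinity. Equivalently, $\eps_1$ is in the domain of attraction of the normal law. This includes every law with finite variance $\sigma^2$. For such laws put $\mu_i=E\eps_1^i/\sigma^i$, when defined, and $\nu=(\mu_4-1)/2\in[0,\infty]$.

Let $\Phi(z)=1-\sum_{i\le p}\phi_iz^i$ and $\Theta(z)=1+\sum_{i\le q}\theta_iz^i$ have no zeros in $|z|\le1$. For $d\in\mathbb R$ write
\[
\Psi(z)=\Theta(z)/\Phi(z),\qquad A(z)=\Psi(z)(1-z)^{-d}=\sum_{l\ge0}c_lz^l .
\]
Let $B$ be the backshift operator, $\nabla=1-B$, $M=\lfloor d+1/2\rfloor$ and $d_0=d-M\in[-1/2,1/2)$. Let $X_t=\Psi(B)\nabla^{-d_0}\eps_t$ be the stationary moving average with memory $d_0$. The ARFIMA$(p,d,q)$ process is
\begin{equation}
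Z_t=\mu+\nabla^{|M|}X_t\quad\text{if }M\le0,\qquad\quad \nabla^MZ_t=X_t\ \ (t\ge1)\quad\text{if }M>0,
\end{equation}
with fixed starting values in the second case. Its parameters are $\vartheta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q,d)'$ and $\beta=(\vartheta',\sigma^2)'$, of dimensions $m=p+q+1$ and $k=m+1$. Define
\[
s(\omega)=\frac{\partial}{\partial\vartheta}\ln|A(e^{-\mathrm i\omega})|^2,\qquad J=\frac1\pi\int_0^\pi s(\omega)s(\omega)'\,d\omega .
\]
The last coordinate of $s$ is $-2\ln\{2\sin(\omega/2)\}$, the other coordinates are smooth, and $\int_0^\pi s=0$. We make the usual identifiability assumption that $J$ is nonsingular.

Given $Z_1,\dots,Z_T$, let $n=\lfloor(T-1)/2\rfloor$, $\omega_j=2\pi j/T$, $z_j=e^{-\mathrm i\omega_j}$ and $s_j=s(\omega_j)$. Set
\begin{equation}
u_j=\frac{1}{\sqrt T\,A(z_j)}\sum_{t=1}^TZ_tz_j^t,\qquad Y_j=|u_j|^2,\qquad j=1,\dots,n .
\end{equation}
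Then $Y_j/\sigma^2$ is the periodogram $I(\omega_j)$ divided by $g_j=\sigma^2|A(z_j)|^2/(2\pi)$. The terms of Whittle's score are $\{I(\omega_j)/g_j-1\}\,\partial\ln g_j/\partial\beta$. Up to a nonsingular linear map, which does not affect EL or AEL, they are
\begin{equation}\label{psi}
\psi_j=(Y_j-\sigma^2)\,(s_j',1)' .
\end{equation}

\section{Adjusted Empirical Likelihood for ARFIMA Models}
Fix constants $a_n\ge0$ with $a_n=o(n)$. For vectors $\psi_1,\dots,\psi_n$ put $\psi_{n+1}=-(a_n/n)\sum_{j\le n}\psi_j$ and
\begin{equation}\label{dual}
\cW(\psi)=2\sup_\xi\sum_{j=1}^{n+1}\ln(1+\xi'\psi_j),
\end{equation}
where $\ln x=-\infty$ for $x\le0$. This is the dual form of the AEL ratio statistic. Let $W^*(\beta)$ be its value at (\ref{psi}). The choice $a_n=\max(1,\frac12\ln n)$ gives the statistic of Piyadi Gamage et al.\ (2016), and $a_n=0$ gives that of Yau (2012). Below, $\beta$ and $\vartheta$ are the true values and $T\to\infty$.

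\subsection{The full parameter}
\begin{thm}
Let $d\in\mathbb R$ and $\sigma^2<\infty$. Then
\[
W^*(\beta)\dto\chi^2_k\quad\text{if and only if}\quad |d|<3/4\ \text{ and }\ \mu_4=3 .
\]
More precisely, let $N\sim N(0,I_m)$ and $N_0\sim N(0,\nu)$ be independent.
\begin{itemize}
\item[(a)] If $|d|<3/4$ and $\mu_4<\infty$, then $W^*(\beta)\dto\|N\|^2+N_0^2$.
\item[(b)] If $d=3/4$ and $\mu_4<\infty$, then
\[
W^*(\beta)\dto\|N+\eta^2J^{-1/2}\Lambda\|^2+(N_0+\eta^2\Lambda_0)^2 .
\]
Here $(N_0,\eta)$ is centered normal and independent of $N$, with
\[
E\eta^2=2\sqrt{2/\pi}\,\Psi(1)^2,\qquad E\eta N_0=\frac{\mu_3\Psi(1)}{\sqrt2\,\Gamma(7/4)},
\]
and
\[
\binom{\Lambda}{\Lambda_0}=\frac1{\pi\sqrt2}\int_0^\pi\binom{s(\omega)}{1}\frac{d\omega}{|1-e^{-\mathrm i\omega}|^{1/2}\,|\Psi(e^{-\mathrm i\omega})|^{2}} .
\]
\item[(c)] In all remaining cases there is $c>0$ such that $\liminf_TP\{W^*(\beta)>K\}\ge c$ for every $K$. Hence no subsequence has a limit law. If $d>-3/4$, one can take $c=1$.
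\end{itemize}
\end{thm}

\subsection{The profile ratio}
When the scale is a nuisance parameter, one uses $W^*_P(\vartheta)=\inf_{\tau>0}W^*(\vartheta,\tau)$. This statistic is defined even if the variance is infinite.

\begin{thm}
Let $|d|<3/4$. Then $W^*_P(\vartheta)\dto\chi^2_m$ if and only if
\begin{equation}\label{Lc}
L(x^2)/L(x)\to1\qquad(x\to\infty).
\end{equation}
In particular, finite variance suffices. Whether or not (\ref{Lc}) holds, every subsequential limit law is that of $\rho\chi_m^2$ for some $\rho\in[0,1]$, and
\[
\liminf_TP\{W_P^*(\vartheta)\le\chi^2_{m,1-\alpha}\}\ge1-\alpha\qquad(0<\alpha<1).
\]
If $L(x)\sim c(\ln x)^\gamma$ with $c,\gamma>0$, then $W^*_P(\vartheta)\dto\{\Gamma(1+\gamma)^2/\Gamma(1+2\gamma)\}\chi^2_m$.
\end{thm}

Condition (\ref{Lc}) admits some laws with infinite variance, such as those with $L(x)\sim\ln\ln x$.

\subsection{A correction for all memory parameters}
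The failure for $|d|\ge3/4$ is caused by end-point terms in $u=(u_1,\dots,u_n)'$, and these lie in a known subspace. Fix an integer $R\ge1$. Let $\cL(\vartheta)\subset\mathbb C^n$ be the span of the $2R$ vectors
\[
\big(z_j(1-z_j)^i/A(z_j)\big)_{j\le n},\qquad -R\le i<R .
\]
Let $\hat u$ be $u$ minus its orthogonal projection on $\cL(\vartheta)$. Define $\hat W$ and $\hat W_P$ like $W^*$ and $W_P^*$, with $|\hat u_j|^2$ in place of $Y_j$. To correct for kurtosis, put
\[
\hat\sigma^2=\frac1n\sum_{j=1}^n|\hat u_j|^2,\qquad
\hat\eps_t=\frac2{\sqrt T}\,\mathrm{Re}\sum_{j=1}^n\hat u_jz_j^{-t},\qquad
\hat\nu=\frac1{2T}\sum_{t=1}^T\Big(\frac{\hat\eps_t^2}{\hat\sigma^2}-1\Big)^2,
\]
and
\[
W^\dagger(\beta)=\hat W\big(\vartheta,\ \hat\sigma^2+(\sigma^2-\hat\sigma^2)/\sqrt{\hat\nu}\big).
\]
Formula (\ref{psi}) makes sense for any real value of the second argument.

\begin{thm}
Let $d\in\mathbb R$, and let $R$ satisfy $|d|<R+1/2$.
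\begin{itemize}
\item[(a)] All conclusions of Theorem 2 hold for $\hat W_P(\vartheta)$.
\item[(b)] If $\sigma^2<\infty$ and $1<\mu_4<\infty$, then $W^\dagger(\beta)\dto\chi_k^2$.
\item[(c)] If $\sigma^2<\infty$ and $h\in\mathbb R^m$, then $\hat W_P(\vartheta+n^{-1/2}h)$ converges in law to the noncentral $\chi^2_m$ distribution with noncentrality $h'Jh$.
\end{itemize}
\end{thm}

The Gaussian information for $\vartheta$ in the stationary model is asymptotically $nJ$. Part (c) therefore shows that the projection costs no local power.

\section{Coverage Probabilities}
The figures in this section are limits computed from the theorems, not simulation results. Consider the ARFIMA$(0,d,0)$ model with $|d|<3/4$. By Theorem 1(a) and polar coordinates, the region for $(d,\sigma^2)$ based on $W^*$ at nominal level $1-\alpha$ has limiting coverage
\[
1-\frac2\pi\int_0^{\pi/2}\alpha^{1/(\cos^2t+\nu\sin^2t)}\,dt .
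\]
The table evaluates this at $\alpha=0.05$ for the centered error laws used by Piyadi Gamage et al.\ (2016).
\begin{center}
\begin{tabular}{lccccc}
\hline\hline
Errors & $N(0,1)$ & $t_{10}$ & $\chi^2_5$ & $t_5$ & $\exp(1)$\\
\hline
$\nu$ & 1 & 1.5 & 2.2 & 4 & 4\\
$W^*$ & 0.95 & 0.91 & 0.85 & 0.72 & 0.72\\
$W^\dagger$ & 0.95 & 0.95 & 0.95 & 0.95 & 0.95\\
\hline
\end{tabular}
\end{center}
The profile interval for $d$ has limiting coverage $0.95$ under all five laws. For $t_2$ errors we have $L(x)\sim2\ln x$, so $W_P^*\dto\frac12\chi_1^2$ and the limiting coverage is $0.994$.

\section{Discussion}
Theorem 1 settles the chi-square limit of the original statistic for every memory parameter and every i.i.d.\ noise with finite variance. The two ends of the range behave differently: a non-standard limit exists at $d=3/4$ when $\mu_4<\infty$, but none exists at $d=-3/4$. Theorem 2 gives the exact tail condition for the profile ratio within the normal domain of attraction, and Theorem 3 removes the restrictions on memory and on the value of the kurtosis. We have not classified the uncorrected profile ratio for $|d|\ge3/4$, and we do not treat noise outside the normal domain of attraction. All results are first order and concern a fixed parameter value.

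\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
The letters $C,c$ denote positive constants. We write $O_p^*(x_T)$ for a variable that is $O_p(T^\epsilon x_T)$ for every $\epsilon>0$. Sums over $j$ run from $1$ to $n$ unless indicated. Products of vectors in $\mathbb C^n$ are coordinatewise, and $\Pi_\cL$ is the orthogonal projection on $\cL$.

Put $\tilde s_j=s_j-n^{-1}\sum_is_i$, $x_j=(\tilde s_j',1)'$ and $\Sigma=\mathrm{diag}(J,1)$. Since $s$ has only a logarithmic singularity and $\int_0^\pi s=0$,
\[
\|x_j\|\le C\ln T,\quad \|x_{j+1}-x_j\|\le C/j,\quad \frac1n\sum\|x_j\|^4\le C,\quad \frac1n\sum x_jx_j'\to\Sigma .
\]
By linear invariance we may replace $(s_j',1)'$ by $x_j$ in (\ref{psi}). Note also that $\cW(\psi)\ge\cW(b'\psi)$ for every vector $b$.

If $\sigma^2<\infty$, we take $\sigma^2=1$ without loss of generality, and set $\ell_T=1$ and $\lambda_T=\sqrt T$. Otherwise set $\lambda_T=\sup\{x:x^2\le TL(x)\}$ and $\ell_T=L(\lambda_T)$. In both cases $\lambda_T^2=T\ell_T$, $\ell_T\sim L(\lambda_T)$, and $\lambda_T$ is regularly varying with index $1/2$. From now on $u_j$ is divided by $\sqrt{\ell_T}$, which does not change the profile statistics. Let
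\[
v_j=(T\ell_T)^{-1/2}\sum_{t=1}^T\eps_tz_j^t,\qquad U_0=n^{-1/2}\sum\tilde s_j|v_j|^2,\qquad V_0=n^{-1/2}\sum(|v_j|^2-1).
\]

We use the following standard facts. Slow variation of $L$ implies that $E|\eps_1|^\kappa<\infty$ for $\kappa<2$, and that for every $i>2$
\begin{equation}\label{kar}
x^2P(|\eps_1|>x)+xE[|\eps_1|1(|\eps_1|>x)]+x^{2-i}E[|\eps_1|^i1(|\eps_1|\le x)]=o(L(x))
\end{equation}
(Feller, 1971, Sections VIII.9 and XVII.5). The inequality of von Bahr and Esseen (1965) gives
\begin{equation}\label{vbe}
E\Big|\sum_t b_t\eps_t\Big|^\kappa\le C_\kappa\sum_t|b_t|^\kappa,\qquad1\le\kappa<2 .
\end{equation}

\subsection*{A.1\quad The likelihood ratio}
\begin{lem}
(i) Suppose that $G=n^{-1/2}\sum\psi_j=O_p(1)$, $\max_{j\le n}\|\psi_j\|=o_p(\sqrt n)$ and $n^{-1}\sum\psi_j\psi_j'\pto\Sigma$. Then $\cW(\psi)=G'\Sigma^{-1}G+o_p(1)$.

In (ii) and (iii), the $\psi_j$ are scalars, $K\ge1$ and $4Ka_n\le n$.

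(ii) If $(\sum\psi_j)^2\ge4K^2\sum\psi_j^2>0$, then $\cW(\psi)\ge2K-2$.

(iii) Let $\psi_j=b_j+h_j$ with $h_j\ge0$ and $H=\sum h_j>0$. If $|\sum b_j|+\|b\|\le H/(4K)$, then $\cW(\psi)\ge2\ln K-2$.
\end{lem}
\begin{proof}
(i) We have $n^{-1/2}\psi_{n+1}=-(a_n/n)G=o_p(1)$. By Taylor's formula, the concave function $t\mapsto2\sum_{j\le n+1}\ln(1+n^{-1/2}t'\psi_j)$ equals $2t'G-t'\Sigma t+o_p(1)$ uniformly on bounded sets. It vanishes at $0$ and, with probability close to one, is negative on a large sphere. Its supremum is then attained inside that sphere, and the claim follows.

(ii) Take $\xi=K/\sum\psi_j$, so that $|\xi\psi_j|\le1/2$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the sum in (\ref{dual}) is at least $K-\frac14+\ln\frac34$.

(iii) Take $\xi=K/H$, so that $|\xi b_j|\le1/4$ and $1+\xi\psi_j\ge(1+\xi b_j)(1+\frac45\xi h_j)$. We have $\sum\ln(1+\xi b_j)\ge-\frac5{16}$, $\prod(1+\frac45\xi h_j)\ge\frac45K$ and $\xi\psi_{n+1}\ge-\frac5{16}$. The sum in (\ref{dual}) is therefore at least $\ln(\frac45K)-\frac5{16}+\ln\frac{11}{16}>\ln K-1$.
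\end{proof}

For numbers $Y_j\ge0$ with average $\bar Y$, write $U=n^{-1/2}\sum\tilde s_jY_j$, $V=\sqrt n(\bar Y-1)$ and $\cW_\tau=\cW((Y_j-\tau)x_j)$.

\begin{lem}
Suppose that $U=O_p(1)$ and
\begin{equation}\label{reg}
\max_j\|x_j\|(1+Y_j)=o_p(\sqrt n),\qquad \frac1n\sum x_jx_j'Y_j^i\pto i!\,\Sigma\quad(i=0,1,2).
\end{equation}
Then $\cW_\tau=U'J^{-1}U+n(\bar Y-\tau)^2+o_p(1)$ for any random $\tau=\bar Y+O_p(n^{-1/2})$. Moreover, $\inf_{\tau>0}\cW_\tau=U'J^{-1}U+o_p(1)$.
\end{lem}
\begin{proof}
By (\ref{reg}), $\bar Y\pto1$ and $n^{-1}\sum x_jx_j'(Y_j-\tau)^2\pto\Sigma$ uniformly in $|\tau-\bar Y|\le n^{-1/4}$. Since $\sum\tilde s_j=0$, the first claim follows from Lemma 1(i). The choice $\tau=\bar Y$ gives the upper bound in the second claim.

For $|\tau-\bar Y|\le n^{-1/4}$, take $\xi=n^{-1/2}(U'J^{-1},0)'$ in (\ref{dual}). Then $\sum\xi'\psi_j=U'J^{-1}U$ for every $\tau$, and Taylor's formula gives $\cW_\tau\ge U'J^{-1}U+o_p(1)$ uniformly. For all other $\tau$,
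\[
\frac{\sum(Y_j-\tau)^2}{\{\sum(Y_j-\tau)\}^2}\le n^{-3/2}\sum(Y_j-\bar Y)^2+\frac1n=o_p(1).
\]
Lemma 1(ii), applied to the last coordinate, shows that the infimum over these $\tau$ tends to infinity in probability.
\end{proof}

\subsection*{A.2\quad The periodogram of the innovations}
\begin{lem}
(i) Both $\max_j|v_j|$ and $\max_jj^{-1/2}|v_1+\dots+v_j|$ are $O_p^*(1)$. For nonrandom subspaces $\cL\subset\mathbb C^n$ of bounded dimension, $\|\Pi_\cL v\|=O_p(1)$.

(ii) For nonrandom $f_j$ with $\sum f_j^2=O(n)$, we have $n^{-1}\sum f_j(|v_j|^{2i}-i!)\pto0$ for $i=1,2$.

(iii) There are $\rho_T\in[0,1]$ such that $U_0\dto N(0,\rho J)$ along any subsequence on which $\rho_T\to\rho$. We have $\rho_T\to1$ if and only if (\ref{Lc}) holds. If $L(x)\sim c(\ln x)^\gamma$, then $\rho_T\to\Gamma(1+\gamma)^2/\Gamma(1+2\gamma)$.

(iv) Let $\sigma^2=1$. Let $f_T\to f$ in $L^2(-\infty,1]$, where $f_T$ is constant on each interval $((t-1)/T,t/T]$. Put $\eta_T=T^{-1/2}\sum_{t\le T}f_T(t/T)\eps_t$. Then $\eta_T\dto\eta\sim N(0,\int f^2)$. If $\mu_4<\infty$, then $(U_0,V_0,\eta_T)\dto(J^{1/2}N,N_0,\eta)$, where the limit is jointly normal, $N$ is independent of $(N_0,\eta)$, and $E\eta N_0=2^{-1/2}\mu_3\int_0^1f$. If $\mu_4=\infty$, then $|V_0|\pto\infty$.
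\end{lem}
\begin{proof}
Put $e_t^*=\ell_T^{-1/2}\eps_t1(|\eps_t|\le\lambda_T)$ and $e_t=e_t^*-Ee_t^*$. By (\ref{kar}),
\[
TP(|\eps_1|>\lambda_T)\to0,\quad Ee_1^*=o(T^{-1/2}),\quad Ee_1^2\to1,\quad E|e_1|^i=o(T^{i/2-1})\ \ (i>2).
\]
Since $\sum_tz_j^t=0$, with probability tending to one $v_j=T^{-1/2}\sum_te_tz_j^t$ for all $1\le j\le n$. For (i)--(iii) we may therefore work with this version of $v$.

(i), (ii). For $1\le j,j'\le n$ we have $Ev_j\bar v_{j'}=1(j=j')Ee_1^2$ and $Ev_jv_{j'}=0$. Every joint cumulant of order $i\ge3$ of the $v_j$ and $\bar v_j$ is at most $C_iT^{1-i/2}E|e_1|^i=o(1)$ in modulus. Hence the joint moments of $(v_j,v_{j'})$ converge, uniformly in $j\ne j'$, to those of independent standard complex normal variables. Chebyshev's inequality gives (ii), and the boundedness of all moments gives $\max|v_j|=O_p^*(1)$. Orthogonality gives $E\|\Pi_\cL v\|^2\le C\dim\cL$. It also gives the Rademacher--Menshov bound $E\max_{j\le j_0}|v_1+\dots+v_j|^2\le Cj_0\ln^2(2j_0)$. Dividing by $j_0$ and summing over dyadic $j_0$ completes (i).

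(iii) Suppose $\sum f_j=0$, and let $\hat f(l)=T^{-1}\sum f_j\cos l\omega_j$. Then
\[
\sum f_j|v_j|^2=\sum_{t\ne t'}\hat f(t-t')e_te_{t'},
\]
which has mean zero and, by Parseval's identity, variance $(Ee_1^2)^2\sum f_j^2$. Expand $s(\omega)=\sum_{l\ge1}\gamma_l\cos l\omega$ in $L^2$, so that $J=\frac12\sum\gamma_l\gamma_l'$. Truncating this series at $l_0$ changes $U_0$ by a term whose limiting second moment tends to zero as $l_0\to\infty$. For fixed $l$, the identity $\sum_{j=0}^{T-1}|v_j|^2\cos l\omega_j=\sum_te_te_{t-l}$, with indices modulo $T$, shows that the truncated statistic is
\begin{equation}\label{lags}
(2T)^{-1/2}\sum_{l\le l_0}\gamma_l\sum_{t=l_0+1}^Te_te_{t-l}+o_p(1).
\end{equation}
If $\sigma^2<\infty$, the same argument applies with $\eps_t$ in place of $e_t$. The central limit theorem for finitely dependent stationary sequences then proves (iii) with $\rho_T=1$.

Now let the variance be infinite, so that $\ell_T\to\infty$ and $Ee_1^{*2}=1$. Define
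\[
\rho_T=E\big[(e_1^*e_2^*)^2\,1(|e_1^*e_2^*|\le\sqrt T)\big].
\]
Fix $\delta>0$. Given $e_2^*\neq0$, the event $|e_1^*e_2^*|>\delta\sqrt T$ means $x<|\eps_1|\le\lambda_T$, where $x=\delta\lambda_T/|e_2^*|\ge\delta\sqrt{\ell_T}\to\infty$. By (\ref{kar}), its conditional probability is at most $o(1)\ell_T/x^2=o(1)e_2^{*2}/T$, uniformly in $e_2^*$. Hence $TP(|e_1^*e_2^*|>\delta_T\sqrt T)\to0$ for some sequence $\delta_T\to0$. In particular, $\max_t|e_t^*e_{t-l}^*|=o_p(\sqrt T)$.

After the products are truncated at $\delta_T\sqrt T$, the average $T^{-1}\sum_t(e_t^*e_{t-l}^*)^2$ has mean $\rho_T+o(1)$ and variance at most $3\delta_T^2$. So this average is $\rho_T+o_p(1)$. For distinct $l,l'\ge1$,
\[
E|e_t^{*2}e_{t-l}^*e_{t-l'}^*|=(E|e_1^*|)^2=O(1/\ell_T)\to0 .
\]
Also $\sum_t(e_te_{t-l}-e_t^*e_{t-l}^*)^2=o_p(1)$. For fixed reals $b_l$, it follows that the martingale differences $d_t=T^{-1/2}e_t\sum_{l\le l_0}b_le_{t-l}$ satisfy
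\[
\max_t|d_t|\pto0,\qquad \sum_td_t^2=\rho_T\|b\|^2+o_p(1),\qquad \sum_tEd_t^2=O(1).
\]
By the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2), $\sum d_t\dto N(0,\rho\|b\|^2)$ when $\rho_T\to\rho$. Together with (\ref{lags}), this gives the limit of $U_0$.

To evaluate $\rho_T$, note that $\rho_T=P(\xi_1\xi_2\le\lambda_T\sqrt{\ell_T})$, where $\xi_1,\xi_2$ are independent with distribution function $F_T(x)=L(x)/L(\lambda_T)$ on $[0,\lambda_T]$. Since $\lambda_T\le\lambda_T\sqrt{\ell_T}<\lambda_T^{4/3}$ for large $T$,
\[
F_T(\lambda_T^{1/2})^2\le\rho_T\le1-\{1-F_T(\lambda_T^{2/3})\}^2 .
\]
Thus (\ref{Lc}) implies $\rho_T\to1$. Conversely, $\rho_T\to1$ implies $L(x^{2/3})/L(x)\to1$, because $\lambda_{T+1}/\lambda_T\to1$ and $L$ is slowly varying. Applying this twice and using monotonicity gives (\ref{Lc}). If $L(x)\sim c(\ln x)^\gamma$, then $\ln\xi_1/\ln\lambda_T$ has limiting distribution function $t^\gamma$ on $[0,1]$. Hence $\rho_T\to\int_0^1(1-t)^\gamma\gamma t^{\gamma-1}dt$, which is the stated constant.

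(iv) Parseval's identity gives $V_0=(2T)^{-1/2}\sum_{t=1}^T(\eps_t^2-1)+o_p(1)$. Approximate $f$ by a compactly supported step function, which changes $\eta_T$ by a term of arbitrarily small limiting variance. Approximate $U_0$ by (\ref{lags}), with $\eps_t$ in place of $e_t$. The limits now follow from the central limit theorem for finitely dependent sequences, applied on each step. Independence of $N$ holds because $\eps_t\eps_{t-l}$ is uncorrelated with every $\eps_{t'}$ and $\eps_{t'}^2$.

For the last claim, Esseen's (1968) concentration inequality gives
\[
\sup_xP\Big(x\le\sum_{t=1}^T\eps_t^2\le x+\lambda\Big)\le C\lambda\big[T\,E\min\{(\eps_1^2-\eps_2^2)^2,\lambda^2\}\big]^{-1/2}.
\]
If $\mu_4=\infty$ and $\lambda=K\sqrt T$, the right side tends to zero for each $K$.
\end{proof}

\subsection*{A.3\quad From the data to the innovations}
For $r\in\mathbb C^n$ define $\|r\|_\circ=n^{1/2}|r_n|+\sum_{j<n}j^{1/2}|r_{j+1}-r_j|$. Then $|r_j|\le j^{-1/2}\|r\|_\circ$, and so $\|r\|\le C\sqrt{\ln T}\,\|r\|_\circ$.

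\begin{lem}
For every real $d$ we have $u=v+r+y$, where $\|r\|_\circ=O_p^*(1)$ and
\begin{equation}\label{y}
y_j=\frac{z_j}{\sqrt{T\ell_T}\,A(z_j)}\sum_i\zeta_i(1-z_j)^i .
\end{equation}
If $M>0$, the sum is over $-M\le i\le-1$, with $\zeta_i=\nabla^{-i-1}Z_0-\nabla^{-i-1}Z_T$. If $M<0$, it is over $0\le i<|M|$, with $\zeta_i=\nabla^{|M|-1-i}X_T-\nabla^{|M|-1-i}X_0$. If $M=0$, then $y=0$.
\end{lem}
\begin{proof}
For $z=z_j$, write $F(X)=\sum_{t=1}^TX_tz^t$, and similarly for other sequences. Since $z^T=1$, we have $F(\nabla X)=(1-z)F(X)+z(X_T-X_0)$. Iterating this identity gives
\[
u_j=\frac{F(X)}{\sqrt{T\ell_T}\,A_0(z_j)}+y_j,\qquad A_0(z)=\Psi(z)(1-z)^{-d_0}=\sum_lc^0_lz^l .
\]
The numbers $\nabla^ic_l^0$ are the Taylor coefficients of $\Psi(z)(1-z)^{i-d_0}$. The coefficients of $\Psi$ decay geometrically, so $|\nabla^ic_l^0|\le C(1+l)^{d_0-1-i}$ for $i=0,1,2$.

Let $C_l(\omega)=\sum_{h\ge1}c^0_{l+h}e^{-\mathrm ih\omega}$. Comparing the coefficients of each $\eps_t$ shows that
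\[
F(X)=A_0(z_j)F(\eps)+\sum_{l\ge0}C_l(\omega_j)(\eps_{-l}-\eps_{T-l}).
\]
Hence $r_j=(T\ell_T)^{-1/2}\sum_lK_l(\omega_j)(\eps_{-l}-\eps_{T-l})$, where $K_l(\omega)=C_l(\omega)/A_0(e^{-\mathrm i\omega})$.

We need an elementary bound. Suppose that $0<\gamma<1$ and $|\nabla^if(h)|\le h^{\gamma-1-i}$ for $i=0,1,2$ and $h>i$. Then $\tilde f(\omega)=\sum_{h\ge1}f(h)e^{-\mathrm ih\omega}$ satisfies
\begin{equation}\label{abel}
|\tilde f(\omega)|+\omega|\tilde f'(\omega)|\le C\omega^{-\gamma},\qquad0<\omega\le\pi .
\end{equation}
To see this, let $h_0=\lceil1/\omega\rceil$ and $z=e^{-\mathrm i\omega}$. Two summations by parts give
\[
\tilde f(\omega)=\sum_{h\le h_0}f(h)z^h+\frac{f(h_0+1)z^{h_0+1}}{1-z}+\frac{\nabla f(h_0+2)z^{h_0+2}+\sum_{h>h_0+2}\nabla^2f(h)z^h}{(1-z)^2}.
\]
Each of the three terms is $O(h_0^\gamma)$. With $h_0$ held fixed, each can be differentiated termwise and has derivative $O(h_0^{\gamma+1})$. This proves (\ref{abel}).

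Take $\epsilon>0$ so small that $\gamma=d_0+\frac12+\epsilon<1$. For $h\ge1$,
\[
|\nabla^ic^0_{l+h}|\le C(1+l)^{-1/2-\epsilon}h^{\gamma-1-i}.
\]
The function $1/A_0$ and $\omega$ times its derivative are $O(\omega^{d_0})$. So (\ref{abel}) yields
\[
|K_l(\omega)|+\omega|K_l'(\omega)|\le C\omega^{-1/2-\epsilon}(1+l)^{-1/2-\epsilon}.
\]
Apply (\ref{vbe}) with $\kappa<2$ such that $\kappa(\frac12+\epsilon)>1$. This gives $E|r_j|\le CT^\epsilon j^{-1/2}$ and $E|r_{j+1}-r_j|\le CT^\epsilon j^{-3/2}$. Hence $E\|r\|_\circ\le CT^\epsilon\ln T$.
\end{proof}

\begin{lem}
Let $r$ be as in Lemma 4. Let $y$ be any random vector in a nonrandom subspace $\cL\subset\mathbb C^n$ of bounded dimension. Put $Y_j=|v_j+r_j+y_j|^2$ and $\Delta_j=Y_j-|v_j|^2-|y_j|^2$. Then
\begin{equation}\label{cross}
\|\Delta\|+\Big\|\sum x_j\Delta_j\Big\|=(1+\|y\|)\,O_p^*(1).
\end{equation}
Suppose also that
\begin{equation}\label{small}
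\|y\|^2+\sum|y_j|^4=O_p(T^{1-\epsilon})\quad\text{for some }\epsilon>0 .
\end{equation}
Then (\ref{reg}) holds, and
\begin{equation}\label{UV}
\binom UV=\binom{U_0}{V_0}+n^{-1/2}\sum x_j|y_j|^2+o_p(1).
\end{equation}
\end{lem}
\begin{proof}
We have $\Delta_j=|r_j|^2+2\,\mathrm{Re}(v_j\bar r_j+v_j\bar y_j+r_j\bar y_j)$. Both $\|r\|$ and $\max|v_j|$ are $O_p^*(1)$, which gives the bound on $\|\Delta\|$.

Let $f=(f_j)$ be one coordinate of $(x_j)$. The sums $\sum f_j|r_j|^2$ and $\sum f_jr_j\bar y_j$ are bounded by the Cauchy--Schwarz inequality. Next, $\|fr\|_\circ\le C\|r\|_\circ\ln T$, so summation by parts and Lemma 3(i) give
\[
\Big|\sum f_jv_j\bar r_j\Big|\le\|fr\|_\circ\max_jj^{-1/2}|v_1+\dots+v_j|=O_p^*(1).
\]
Finally, $fy$ lies in the nonrandom subspace $f\cL$. Hence $|\sum f_jv_j\bar y_j|\le\|\Pi_{f\cL}v\|\,\|fy\|=O_p(\ln T)\|y\|$. This proves (\ref{cross}).

Under (\ref{small}), equation (\ref{UV}) follows from (\ref{cross}), and
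\begin{equation}\label{close}
\sum(Y_j-|v_j|^2)^2=O_p(T^{1-\epsilon/2}).
\end{equation}
By Lemma 3(i) and (ii), property (\ref{reg}) holds for $|v_j|^2$. Since $\|x_j\|\le C\ln T$, it passes to $Y_j$ by (\ref{close}) and the Cauchy--Schwarz inequality.
\end{proof}

We now bound the vector $y$ of Lemma 4. It lies in a nonrandom subspace of dimension at most $|M|$. If $d<-1/2$, the $\zeta_i$ are $O_p(1)$ by stationarity. Therefore
\begin{equation}\label{yneg}
\max_j\omega_j^{-2d}|y_j|^2=O_p(1/T),\qquad\|y\|^2=O_p(T^{2|d|-1}).
\end{equation}
If $1/2\le d<1$, then $|y_j|^2=(T\ell_T)^{-1}D_T^2\varphi(\omega_j)$, where
\[
\varphi(\omega)=\frac{|1-e^{-\mathrm i\omega}|^{2d-2}}{|\Psi(e^{-\mathrm i\omega})|^2},\qquad D_T=Z_T-Z_0=\sum_{t\le T}(c_{T-t}-c_{-t})\eps_t ,
\]
and $c_l=0$ for $l<0$. For $d>0$ we have $c_l\sim\Psi(1)l^{d-1}/\Gamma(d)$ and $|\nabla c_l|\le C(1+l)^{d-2}$. Thus, for $1/2\le d<1$, inequality (\ref{vbe}) gives $E|D_T|^\kappa\le CT^{\kappa(d-1)+1}$ for $1\le\kappa<2$, so $D_T=O_p^*(T^{d-1/2})$. It follows that
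\[
\|y\|^2=O_p^*(T^{2d-1}),\qquad\sum|y_j|^4=O_p^*(1+T^{4d-3}).
\]
Using $\sum|y_j|^4\le\|y\|^4$ when $d<1/2$, we conclude that (\ref{small}) holds for $-3/4<d<1$. For $|d|<3/4$ we also have $\|y\|^2=O_p(T^{1/2-\epsilon})$ for some $\epsilon>0$, so that
\begin{equation}\label{inside}
(U,V)=(U_0,V_0)+o_p(1)\qquad(|d|<3/4).
\end{equation}

\subsection*{A.4\quad Proofs of the theorems}
\begin{proof}[Proof of Theorem 1]
Part (a) follows from (\ref{inside}), Lemma 3(iv), and Lemma 2 with $\tau=1$.

For $1/2<d<1$, the variable $T^{1/2-d}D_T$ has the form $\eta_T$ of Lemma 3(iv), with $f_T(t/T)=T^{1-d}(c_{T-t}-c_{-t})$. These functions converge almost everywhere to
\begin{equation}\label{f}
f(x)=\frac{\Psi(1)}{\Gamma(d)}\big\{(1-x)^{d-1}-|x|^{d-1}1(x<0)\big\}.
\end{equation}
They are dominated by $C\{(1-x)^{d-1}+|x|^{d-1}\}$ on $(-2,1)$ and by $C|x|^{d-2}$ on $(-\infty,-2]$, so they converge in $L^2$.

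(b) For $d=3/4$, convergence of Riemann sums gives
\[
n^{-1/2}\sum x_j|y_j|^2=(T^{-1/4}D_T)^2\{(\Lambda',\Lambda_0)'+o(1)\}.
\]
We have $\int_0^1f=\Psi(1)/\Gamma(7/4)$. The normalizing integral of fractional Brownian motion with index $1/4$ gives $\int f^2=\Psi(1)^2/\{\Gamma(3/2)\sin(\pi/4)\}=2\sqrt{2/\pi}\,\Psi(1)^2$. The limit now follows from (\ref{UV}) and Lemmas 2 and 3(iv).

(c) There are four cases. In the first two, (\ref{reg}) gives $\sum(Y_j-1)^2=O_p(n)$. By Lemma 1(ii) it then suffices to prove $|V|\pto\infty$.

\emph{Case 1: $-3/4<d\le3/4$ and $\mu_4=\infty$.} Here $V=V_0+O_p(1)$, by (\ref{inside}) or by the display in the proof of (b). Apply Lemma 3(iv).

\emph{Case 2: $3/4<d<1$.} By (\ref{UV}), $\sqrt nV=\sqrt nV_0+\bar\varphi_TD_T^2+o_p(\sqrt T)$, where $\bar\varphi_T=T^{-1}\sum\varphi(\omega_j)$ has a positive limit. Let $D_T^-$ be the part of $D_T$ with $t\le0$. It is independent of $\eps_1,\dots,\eps_T$. By Lemma 3(iv) and (\ref{f}), $T^{1/2-d}D_T^-$ has a nondegenerate normal limit. Given $\eps_1,\dots,\eps_T$, the inequality $|\sqrt nV_0+\bar\varphi_TD_T^2|\le K\sqrt T$ confines $D_T^-$ to at most two intervals of length $O(T^{1/4})=o(T^{d-1/2})$. Convergence to a continuous distribution function is uniform, so the probability of this inequality tends to zero. Hence $|V|\pto\infty$.

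\emph{Case 3: $d\ge1$.} We apply Lemma 1(iii) to $\psi_j=Y_j-1$, with $h_j=|y_j|^2$ and $b_j=|v_j|^2-1+\Delta_j$. By Lemma 3(ii) and (\ref{cross}),
\[
\Big|\sum b_j\Big|+\|b\|=o_p(T)+(1+\sqrt H)\,O_p^*(1).
\]
It suffices to show that $T/H=O_p(1)$, since this bound is then $o_p(H)$.

The functions $(1-e^{-\mathrm i\omega})^i$ are linearly independent on $[1,\pi]$, so their Gram matrices over the frequencies $\omega_j\ge1$, divided by $T$, have a positive definite limit. By (\ref{y}), $H\ge c\sum_i\zeta_i^2\ge c(Z_T-Z_0)^2$ for large $T$. Now $Z_T-Z_0$ is $\sum_{t=1}^Tc_{T-t}\eps_t$ plus an independent variable. By Lemma 3(iv), with $f(x)=\Psi(1)(1-x)^{d-1}1(x>0)/\Gamma(d)$, this sum divided by $T^{d-1/2}$ has a nondegenerate normal limit. Conditioning on the independent variable gives $T^{d-1/2}/|Z_T-Z_0|=O_p(1)$. Since $d\ge1$, we obtain $T/H=O_p(1)$.

\emph{Case 4: $d\le-3/4$.} Let $f_j$ be the last coordinate of $\tilde s_j$. Then $f_1\sim2\ln T$, and for large $T$ we have $f_j<0$ only if $\omega_j\ge1$. We apply Lemma 1(iii) to $\psi_j=f_j(Y_j-1)$, with
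\[
h_j=\max(f_j,0)|y_j|^2,\qquad b_j=f_j(|v_j|^2-1)+f_j\Delta_j+\min(f_j,0)|y_j|^2 .
\]
By (\ref{yneg}), the last terms of the $b_j$ have absolute sum $O_p(1)$. Since $\sum f_j=0$, Lemma 3(ii) and (iii), together with (\ref{cross}) and (\ref{yneg}), give
\[
\Big|\sum b_j\Big|+\|b\|=O_p(\sqrt T)+O_p^*(T^{|d|-1/2})=o_p(T^{2|d|-1}\ln T).
\]
On the other hand, (\ref{y}) gives
\[
H\ge h_1\ge c\,T^{2|d|-1}\ln T\;|\zeta_0+O_p(1/T)|^2 .
\]
Approximating $\nabla^{|M|-1}X_t$ by finite moving averages shows that $\zeta_0$ converges in law to the difference of two independent copies of the nondegenerate variable $\nabla^{|M|-1}X_0$. Hence $\liminf P(|\zeta_0|>c)\ge c$ for some $c>0$. Lemma 1(iii) then gives $\liminf P\{W^*(\beta)>K\}\ge c$ for every $K$. This completes (c).

It remains to prove the equivalence. The limit in (a) has mean $m+\nu$, so it is $\chi_k^2$ exactly when $\nu=1$, that is, when $\mu_4=3$. The limit in (b) is at least $\frac12\Lambda_0^2\eta^4-N_0^2$, with $\Lambda_0>0$. It therefore has no finite exponential moment and is not chi-square. In (c) there is no limit.
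\end{proof}

\begin{proof}[Proof of Theorem 2]
By Lemma 3(iii), $U_0=O_p(1)$. By (\ref{inside}) and Lemmas 2 and 5, $W_P^*(\vartheta)=U_0'J^{-1}U_0+o_p(1)$. Every subsequence has a further subsequence on which $\rho_T$ converges to some $\rho\in[0,1]$, and along it $W_P^*(\vartheta)\dto\rho\chi_m^2$. All the assertions follow from this and Lemma 3(iii).
\end{proof}

\begin{proof}[Proof of Theorem 3]
Since $|M|\le R$, the vector $y$ of Lemma 4 belongs to $\cL=\cL(\vartheta)$. Hence
\[
\hat u=v+r+\hat y,\qquad\hat y=-\Pi_\cL(v+r)\in\cL,\qquad\|\hat y\|\le\|\Pi_\cL v\|+\|r\|=O_p^*(1).
\]
By Lemma 5, the numbers $Y_j=|\hat u_j|^2$ satisfy (\ref{reg}), and $(U,V)=(U_0,V_0)+o_p(1)$. Part (a) now follows exactly as Theorem 2 did.

(b) Parseval's identity gives $\sum_t(\hat\eps_t-\eps_t)^2=2\|\hat u-v\|^2+O_p(1)=O_p^*(1)$, where the $O_p(1)$ term accounts for the frequencies $0$ and $\pi$. Thus $\sum_t(\hat\eps_t-\eps_t)^4=o_p(T)$. Since $\hat\sigma^2=\bar Y\pto1$, the law of large numbers gives $\hat\nu\pto\nu>0$. Lemma 2 with $\tau=\bar Y+(1-\bar Y)/\sqrt{\hat\nu}$ yields
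\[
W^\dagger(\beta)=U_0'J^{-1}U_0+V_0^2/\nu+o_p(1),
\]
and Lemma 3(iv) gives the limit $\chi_k^2$.

(c) Let $\vartheta_T=\vartheta+n^{-1/2}h$ and $\alpha_j=A(z_j;\vartheta)/A(z_j;\vartheta_T)$. Uniformly in $j$,
\[
\alpha_j=1+O(n^{-1/2}\ln T),\qquad|\alpha_j|^2=1-n^{-1/2}h's_j+O(n^{-1}\ln^2T).
\]
We have $u(\vartheta_T)=\alpha u$ and $\cL(\vartheta_T)=\alpha\cL$, so the projection still removes $\alpha y$. Hence $\hat u(\vartheta_T)=\alpha(v+r+\check y)$ with $\check y\in\cL$, and
\[
\|\alpha\check y\|=\|\Pi_{\alpha\cL}\{\alpha(v+r)\}\|\le\|\Pi_{\alpha\cL}v\|+\|(\alpha-1)v\|+\|\alpha r\|=O_p^*(1).
\]
Lemma 5 therefore applies to $Y_j=|v_j+r_j+\check y_j|^2$.

The centered scores at $\vartheta_T$ are $\tilde s_j+n^{-1/2}w_j$, where the $w_j$ are nonrandom and bounded, and $\sum w_j=0$. Thus (\ref{reg}) also holds for these scores and the ordinates $|\alpha_j|^2Y_j$. The corresponding value of $U$ is
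\[
n^{-1/2}\sum(\tilde s_j+n^{-1/2}w_j)|\alpha_j|^2Y_j
=U_0-\frac1n\sum\tilde s_js_j'h\,Y_j+\frac1n\sum w_j(Y_j-1)+o_p(1).
\]
By (\ref{reg}), (\ref{close}) and Lemma 3(ii), this equals $U_0-Jh+o_p(1)$. The proof of Lemma 2 uses only (\ref{reg}) and the centering of the scores, so it gives
\[
\hat W_P(\vartheta_T)=(U_0-Jh)'J^{-1}(U_0-Jh)+o_p(1).
\]
Since $U_0\dto N(0,J)$, the result follows.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}\small
\item Abadir, K. M., Distaso, W. and Giraitis, L. (2007). Nonstationarity-extended local Whittle estimation. \emph{J. Econometrics} 141, 1353--1384.
\item Akashi, F., Liu, Y. and Taniguchi, M. (2015). An empirical likelihood approach for symmetric $\alpha$-stable processes. \emph{Bernoulli} 21, 2093--2119.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
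\item Chan, N. H., Chen, K. and Yau, C. Y. (2014). On the Bartlett correction of empirical likelihood for Gaussian long-memory time series. \emph{Electron. J. Statist.} 8, 1460--1490.
\item Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. \emph{J. Comput. Graph. Statist.} 17, 426--443.
\item Davis, R. and Resnick, S. (1985). More limit theory for the sample correlation function of moving averages. \emph{Stochastic Process. Appl.} 20, 257--279.
\item Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.
\item Fox, R. and Taqqu, M. S. (1986). Large-sample properties of parameter estimates for strongly dependent stationary Gaussian time series. \emph{Ann. Statist.} 14, 517--532.
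\item Giraitis, L. and Koul, H. L. (2013). On asymptotic distributions of weighted sums of periodograms. \emph{Bernoulli} 19, 2389--2413.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Kreiss, J.-P. and Paparoditis, E. (2012). The hybrid wild bootstrap for time series. \emph{J. Amer. Statist. Assoc.} 107, 1073--1084.
\item Monti, A. C. (1997). Empirical likelihood confidence regions in time series models. \emph{Biometrika} 84, 395--405.
\item Nordman, D. J. and Lahiri, S. N. (2006). A frequency domain empirical likelihood for short- and long-range dependence. \emph{Ann. Statist.} 34, 3019--3050.
\item Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman \& Hall/CRC.
\item Phillips, P. C. B. and Shimotsu, K. (2004). Local Whittle estimation in nonstationary and unit root cases. \emph{Ann. Statist.} 32, 656--692.
\item Piyadi Gamage, R. D., Ning, W. and Gupta, A. K. (2016). Adjusted empirical likelihood for long-memory time series models. arXiv:1604.06170.
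\item Shao, X. (2010). Nonstationarity-extended Whittle estimation. \emph{Econometric Theory} 26, 1060--1087.
\item Velasco, C. and Robinson, P. M. (2000). Whittle pseudo-maximum likelihood estimation for nonstationary time series. \emph{J. Amer. Statist. Assoc.} 95, 1229--1243.
\item Yau, C. Y. (2012). Empirical likelihood in long-memory time series models. \emph{J. Time Ser. Anal.} 33, 269--275.
\end{list}
\end{document}
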